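# A Sharp Cramér–Wold Theorem for Random Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced substitutes for the Wasserstein over Wasserstein (WoW) distance observe a *meta-measure*, the law of a random probability measure on $\mathbb R^d$, through the laws of its projections. We study how much variability such slices can resolve. For $1\le k<d$, the law of a random finite point cloud is determined among all meta-measures by its $k$-dimensional slices if it is concentrated on a set of zero $k(k+1)/2$-dimensional Hausdorff measure. This exponent is sharp for every $k$ and involves neither $d$ nor the number of points. We also classify the critical case of $\sigma$-finite measure. There, every ambiguity comes from affine images of uniformly rotated clouds in $\mathbb R^{k+1}$ and their mirror images. For random measures that are only assumed to be determined by their moments, the critical dimension still has order $k^2$. It lies between $\lfloor (k-1)^2/4\rfloor$ and $3k^2/8+O(k)$, and it equals one for $k=1$. Consequently, on compact domains, double-sliced Wasserstein convergence to a target concentrated on a set of zero length is equivalent to WoW convergence. This equivalence fails for a closed curve of two-point clouds in the plane.

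## 1 Introduction

Collections of shapes, images, and datasets are naturally modelled as measures over measures. The WoW distance compares such meta-measures by nesting two optimal transport problems (Bonet et al., 2025). Since this is expensive, several substitutes first project the underlying domain. Examples are the sliced dataset distance (Nguyen et al., 2025), the one-dimensional Busemann slicing of Bonet et al. (2026), and the sliced and double-sliced Wasserstein (DSW) distances of Piening & Beinert (2026). DSW has since been applied to text distributions (Kornhardt et al., 2026). A different approach replaces projections by integrals of general test functions (Catalano & Lavenant, 2024; Akbari et al., 2026).

For ordinary measures, slicing is justified by the theorem of Cramér & Wold (1936) and its refinements (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). For meta-measures, Piening & Beinert (2026) prove that DSW separates empirical meta-measures, and they expect it to be a metric over every compact domain. The difficulty is that slices reveal the law of each projection, but not the joint law of different projections. This loss is familiar from random coefficient models with a shared regressor (Masten, 2018). It also arises in the tomography of heterogeneous molecules, where each particle is seen only once and planar projections determine the mean and covariance (Katsevich et al., 2015).

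The targets of generative models are continuous, but they are often governed by few latent parameters. We therefore ask how many degrees of freedom $k$-dimensional slices can identify in the worst case. Almost sure embedding theorems (Alberti et al., 2019; Barański et al., 2020) recover an individual sample from a generic $k$-dimensional projection if its law has dimension less than $k$. We show that the law itself can be recovered up to a dimension that is quadratic in $k$. Our contributions are the following:

- For laws of finite point clouds, we prove that the critical Hausdorff dimension is exactly $k(k+1)/2$. No smoothness or genericity is required, and the competing meta-measure is arbitrary.
- For laws of point clouds on a set of $\sigma$-finite critical measure, we describe all meta-measures with the same slices. Handedness is the only obstruction.
- For laws of moment-determinate measures, we prove that the critical dimension has order $k^2$ and is strictly smaller than $k(k+1)/2$ for $k\ge3$. For $k=1$, we obtain a sharp dimension condition under which DSW minimization and WoW minimization agree on compact domains.

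## 2 Sliced Distances between Meta-Measures

We equip $\mathcal P_2(\mathbb R^d)$ with the 2-Wasserstein distance $\mathrm W$ and $\mathcal P_2(\mathcal P_2(\mathbb R^d))$ with the resulting WoW distance $\mathbf W$. The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$. On $\mathcal P_2(\mathbb R^d)$, it is taken with respect to $\mathrm W$. A *point cloud* is a finitely supported probability measure of any size and with any weights. Throughout, $1\le k<d$ and
$$s_k:=k(k+1)/2 .$$

For $U\in\mathbb R^{d\times k}$ with orthonormal columns, let $\boldsymbol\pi_U\mu$ be the push-forward of $\mu$ by $x\mapsto U^\top x$. We call $\boldsymbol\pi_{U,\sharp}\boldsymbol\mu$ a *slice* of $\boldsymbol\mu$ and set
$$\mathbf{SW}_k(\boldsymbol\mu,\boldsymbol\nu):=\Big(\int \mathbf W^2(\boldsymbol\pi_{U,\sharp}\boldsymbol\mu,\boldsymbol\pi_{U,\sharp}\boldsymbol\nu)\,\mathrm dU\Big)^{1/2},$$
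where $U$ is uniformly distributed. This pseudo-metric is bounded by $\mathbf W$. Since the integrand is continuous, it vanishes exactly if all slices agree. We call $\boldsymbol\mu$ *$k$-determined* if $\mathbf{SW}_k(\boldsymbol\mu,\boldsymbol\nu)=0$ implies $\boldsymbol\nu=\boldsymbol\mu$ for every $\boldsymbol\nu\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$.

The DSW distance arises from $\mathbf{SW}_1$ by slicing quantile functions in $L_2([0,1])$ a second time. We assume that its slicing measure has full support and a finite second moment. Then $\mathbf{DSW}$ is a pseudo-metric, is bounded by a multiple of $\mathbf W$, and vanishes exactly if $\mathbf{SW}_1$ does (Piening & Beinert, 2026, §3.2 and App. B).

**Proposition 2.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact and $\boldsymbol\mu_n,\boldsymbol\mu\in\mathcal P(\mathcal P(\mathcal X))$. If $\boldsymbol\mu$ is $k$-determined, then $\mathbf{SW}_k(\boldsymbol\mu_n,\boldsymbol\mu)\to0$ if and only if $\mathbf W(\boldsymbol\mu_n,\boldsymbol\mu)\to0$. For $k=1$, the same holds for $\mathbf{DSW}$.*

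*Proof.* One direction follows from the bounds above. Conversely, $\mathcal P(\mathcal P(\mathcal X))$ is compact, and every accumulation point has sliced distance zero to $\boldsymbol\mu$. ∎

## 3 Slicing Random Point Clouds

### 3.1 Mirror Pairs

Fix weights $w_i$, points $y_i\in\mathbb R^d$ and $a_i\in\mathbb R^{k+1}$, and an injective linear map $L\colon\mathbb R^{k+1}\to\mathbb R^d$. Consider the clouds
$$\mu_O:=\sum_{i=1}^n w_i\,\delta_{y_i+LOa_i},\qquad O\in\mathrm O(k+1).$$
Let $\boldsymbol\rho^\pm$ be the law of $\mu_O$ when $O$ is uniformly distributed subject to $\det O=\pm1$. We call $(\boldsymbol\rho^+,\boldsymbol\rho^-)$ a *mirror pair*.

**Proposition 3.1.** *Every mirror pair satisfies $\mathbf{SW}_k(\boldsymbol\rho^+,\boldsymbol\rho^-)=0$ and is concentrated on a set of finite $\mathcal H^{s_k}$ measure. There are mirror pairs of uniform $(k+1)$-point clouds with $\boldsymbol\rho^+\ne\boldsymbol\rho^-$.*

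*Proof.* Let $R$ be the reflection along a nonzero vector in the kernel of $U^\top L$. Then $U^\top LR=U^\top L$, so $\boldsymbol\pi_U\mu_{RO}=\boldsymbol\pi_U\mu_O$ and the slices agree. The map $O\mapsto\mu_O$ is Lipschitz, and $\dim\mathrm O(k+1)=s_k$. For $y_i=0$ and $a_i=ie_i$, this map is injective. ∎

This construction is the classical handedness ambiguity of tomography. For $k=1$, it is also an instance of the mean value theorem of Ásgeirsson (1937). In particular, DSW is not a metric on $\mathcal P(\mathcal P(\mathcal X))$ if $\mathcal X$ contains a two-dimensional disc.

### 3.2 The Critical Dimension

Our main result states that no ambiguity has smaller dimension than a mirror pair, and that mirror pairs account for all ambiguities of $\sigma$-finite critical measure.

**Theorem 3.2.** *Let $\boldsymbol\mu\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ be concentrated on a Borel set $K$ of point clouds.*

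*(i) If $\mathcal H^{s_k}(K)=0$, then $\boldsymbol\mu$ is $k$-determined.*

*(ii) If $K$ has $\sigma$-finite $\mathcal H^{s_k}$ measure, then $\boldsymbol\nu\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ satisfies $\mathbf{SW}_k(\boldsymbol\mu,\boldsymbol\nu)=0$ if and only if*
$$\boldsymbol\mu=\boldsymbol\kappa+\sum_jc_j\boldsymbol\rho_j^+,\qquad \boldsymbol\nu=\boldsymbol\kappa+\sum_jc_j\boldsymbol\rho_j^-$$
*for a nonnegative measure $\boldsymbol\kappa$, at most countably many mirror pairs, and numbers $c_j>0$.*

A locally Lipschitz image of $\mathbb R^m$ is $\mathcal H^s$-null for $s>m$. On the other hand, the exponential map parametrizes $\mathrm{SO}(k+1)$ by $\mathbb R^{s_k}$. Hence, $m$ latent parameters call for slices of dimension about $\sqrt{2m}$.

**Corollary 3.3.** *Consider the meta-measures that are push-forwards of a latent distribution on $\mathbb R^m$ by a locally Lipschitz generator of point clouds. All of them are $k$-determined if and only if $m<k(k+1)/2$.*

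To prove Theorem 3.2, we list the points of a cloud in random order as the rows of a matrix $X$. We call a finite signed measure $\sigma$ on $\mathbb R^{n\times d}$ a *$k$-ghost* if its Fourier transform $\hat\sigma$ vanishes on all matrices of rank at most $k$. Its Jordan decomposition is denoted by $\sigma=\sigma^+-\sigma^-$. An *orbit* is a set
$$\mathcal O=\{X_*+AOC: O\in\mathrm O(k+1)\},$$
where $A\in\mathbb R^{n\times(k+1)}$ and $C\in\mathbb R^{(k+1)\times d}$ have rank $k+1$. Its two connected components are its *halves*. We write $\chi_{\mathcal O}$ for the difference of the uniform probabilities on them, that is, of the images of the normalized Haar measures.

**Theorem 3.4.** *Let $\sigma$ be a $k$-ghost.*

*(i) If $\sigma^+$ is concentrated on an $\mathcal H^{s_k}$-null set, then $\sigma=0$.*

*(ii) If $\sigma^+$ is concentrated on a set of $\sigma$-finite $\mathcal H^{s_k}$ measure, then $\sigma=\sum_jc_j\chi_{\mathcal O_j}$ with at most countably many, mutually singular terms.*

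The main idea is that rank is invariant under transposition. The slices provide the laws of $XU$, and these determine the laws of $BX$ for all $B\in\mathbb R^{k\times n}$. We may thus project across the *points* of the cloud, although only its *coordinates* were projected. This forces the successive columns of a nonzero ghost to carry at least $k,k-1,\dots,1$ dimensions. In the case of equality, independent samples satisfy algebraic relations with positive probability, and these relations produce an orbit. The proofs of Theorems 3.2 and 3.4 are given in Appendix B.

## 4 Slicing General Random Measures

A probability measure is *moment-determinate* if all its moments are finite and no other probability measure has the same moments. This includes all compactly supported measures.

**Theorem 4.1.** *Let $t_k:=\max\{k,\lfloor(k-1)^2/4\rfloor\}$. If $\boldsymbol\mu\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ is concentrated on an $\mathcal H^{t_k}$-null Borel set of moment-determinate measures, then it is $k$-determined.*

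The proof in Appendix C encodes the moments in a random polynomial and applies the matrix argument to its normal derivatives along a subspace. The exponent $t_k$ cannot be replaced by $s_k$ for $k\ge3$, because a continuous shape may have many symmetries and still differ from its mirror image.

**Proposition 4.2.** *Let $N=\lfloor(k+1)/2\rfloor$. There is a meta-measure over a compact domain that is not $k$-determined and is concentrated on a set of finite Hausdorff measure in dimension*
$$s_k-\tbinom N2=\tfrac38k^2+O(k).$$

*Proof.* In $\mathbb R^N\times\mathbb R^N\subset\mathbb R^{k+1}\subset\mathbb R^d$, let $\mu$ be the average of the uniform measures on the spheres $\{(v,0)\}$, $\{(0,2v)\}$, and $\{(3v,3v)\}$, where $\|v\|=1$. If $k+1$ is odd, include an atom at $5e_{k+1}$ in the average. The radii are distinct, so an orthogonal symmetry of $\mu$ preserves each piece. The symmetry group in $\mathrm O(k+1)$ thus consists of the maps $(v,v')\mapsto(Sv,Sv')$ with $S\in\mathrm O(N)$, which all have determinant one.

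Hence, the laws of $O_\sharp\mu$ for uniform $O$ with $\det O=\pm1$ have disjoint supports. Both supports are Lipschitz images of $\mathrm{SO}(k+1)/\mathrm O(N)$. The slices agree as in Proposition 3.1. ∎

For $k=1$, the two bounds coincide. Together with Propositions 2.1 and 3.1, this gives the following result.

**Corollary 4.3.** *Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\boldsymbol\mu\in\mathcal P(\mathcal P(\mathcal X))$ be concentrated on an $\mathcal H^1$-null set. For every sequence in $\mathcal P(\mathcal P(\mathcal X))$,*
$$\mathbf{DSW}(\boldsymbol\mu_n,\boldsymbol\mu)\to0\iff\mathbf{SW}_1(\boldsymbol\mu_n,\boldsymbol\mu)\to0\iff\mathbf W(\boldsymbol\mu_n,\boldsymbol\mu)\to0 .$$
*If $\mathcal X$ contains a two-dimensional disc, zero $\mathcal H^1$ measure cannot be relaxed to finite $\mathcal H^1$ measure.*

**Remark.** Finite moments alone do not suffice in Theorem 4.1. We adapt a classical Fourier construction, see Bélisle et al. (1997). For $l\le k+1$, choose real Schwartz functions $\psi_l\neq0$ with $\sum_l\|\psi_l\|_1=1$. Let $\hat\psi_l$ be supported so close to $\pm e_l$ that no $k$-dimensional subspace meets all supports. Each $k$-dimensional projection of the density $\sum_l(|\psi_l|+\epsilon_l\psi_l)$ then ignores one of the signs $\epsilon_l=\pm1$. Uniform signs conditioned on $\prod_l\epsilon_l=1$ and on $\prod_l\epsilon_l=-1$ give two distinct, finitely supported meta-measures with equal slices.

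## 5 Conclusion

Slices of dimension $k$ identify every law of point clouds with fewer degrees of freedom than a rotation of $\mathbb R^{k+1}$. On sets of $\sigma$-finite critical measure, they lose only handedness. For moment-determinate measures, the critical dimension remains quadratic in $k$.

For this larger class, we have found the exact value only for $k=1$, and our bounds leave the leading constant between $1/4$ and $3/8$. Our results are also qualitative. Convergence rates below the critical dimension remain open.

## A Thick Random Vectors

We use Eilenberg's inequality (Federer, 1969, 2.10.25). For a set $K\subset\mathbb R^a\times\mathbb R^b$ with sections $K_y$, it states that
$$\int^*\mathcal H^t(K_y)\,\mathrm d\mathcal H^s(y)\le C_{s,t}\,\mathcal H^{s+t}(K).\tag{1}$$

Let $Y,Z$ be measurable maps from a finite measure space to Euclidean spaces. We call $Z$ *$s$-thick given $Y$* if $\{(Y,Z)\in E\}$ is null for every Borel set $E$ whose sections $E_y$ are all $\mathcal H^s$-null. By inner regularity, it suffices to test compact $E$. If this holds for constant $Y$, we call $Z$ *$s$-thick*.

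Thickness persists if we pass to a smaller measure or replace $Y$ by a Borel function of $Y$. If a Lipschitz image of $Z$ is $s$-thick, then so is $Z$.

**Lemma A.1.** *If $Y$ is $s$-thick and $Z$ is $t$-thick given $Y$, then $(Y,Z)$ is $(s+t)$-thick.*

*Proof.* Let $K$ be Borel and $\mathcal H^{s+t}$-null. By (1), there is an $\mathcal H^s$-null Borel set $S$ with $\mathcal H^t(K_y)=0$ for $y\notin S$. Both $\{Y\in S\}$ and $\{(Y,Z)\in K,\ Y\notin S\}$ are null. ∎

**Lemma A.2.** *Let $c,V,Z$ be random vectors, where $c\in\mathbb R^s$ has a density and is independent of $V$. Let $\Psi_1,\Psi_2,\dots$ be locally Lipschitz maps on open sets such that, almost surely, $c=\Psi_j(V,Z)$ for some $j$. Then $Z$ is $s$-thick given $V$.*

*If, in addition, the law $\rho$ of $Z$ is concentrated on a set of $\sigma$-finite $\mathcal H^s$ measure, then $\operatorname{law}(V,Z)\ll\operatorname{law}(V)\otimes\rho$.*

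*Proof.* For compact $E$ with null sections, the set $\{(v,\Psi_j(v,z)):(v,z)\in E\}$ is $\sigma$-compact and has Lebesgue-null sections. By independence, $(V,c)$ avoids it almost surely. This proves the first claim.

In particular, $\rho\ll\mathcal H^s$. Under the additional assumption, the Radon–Nikodým theorem gives a Borel set $S$ carrying $\rho$ whose $\rho$-null subsets are $\mathcal H^s$-null. If $E$ is null for the product measure, then $\mathcal H^s(E_v\cap S)=0$ for almost every $v$, and the first claim applies. ∎

**Lemma A.3.** *Let $\sigma\ne0$ be a finite signed measure on a Euclidean space, $\theta$ a random parameter in a Polish space, and $\Phi_\theta$ a jointly Borel family of maps to a Euclidean space with $\Phi_{\theta,\sharp}\sigma=0$. Rescale $\sigma$ so that $\sigma^\pm$ are probabilities. Then there are $X\sim\sigma^+$ and $X'\sim\sigma^-$, each independent of $\theta$, such that $X\ne X'$ and $\Phi_\theta(X)=\Phi_\theta(X')$ almost surely.*

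*Proof.* The measures $\operatorname{law}(\theta)\otimes\sigma^\pm$ have the same image under $(\theta,x)\mapsto(\theta,\Phi_\theta(x))$. Glue them along this image. The mutual singularity of $\sigma^\pm$ gives $X\ne X'$. ∎

## B Ghosts and Point Clouds

By Fourier uniqueness, $\sigma$ is a $k$-ghost if and only if its images under all maps $X\mapsto XU$, $U\in\mathbb R^{d\times k}$, vanish. The same holds for the maps $X\mapsto BX$, $B\in\mathbb R^{k\times n}$. Since $\hat\sigma$ is continuous, almost all $U$ or $B$ suffice. Translations and left or right matrix multiplications map $k$-ghosts to $k$-ghosts. We denote the columns of $X$ by $X_l$.

### B.1 The Dimension Bound

**Proposition B.1.** *Let $\sigma$ be a finite signed measure on the pairs $(Y,X)\in\mathbb R^a\times\mathbb R^{n\times(r+1)}$ such that $\hat\sigma(\eta,\Xi)=0$ whenever $\operatorname{rank}\Xi\le r$. Under $|\sigma|$, the column $X_l$ is $(r+1-l)$-thick given $(Y,X_1,\dots,X_{l-1})$ for $1\le l\le r$.*

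*Proof.* If we absorb the first $l-1$ columns into $Y$, the assumption holds with $r+1-l$ in place of $r$. We may therefore take $l=1$. Let $E$ be compact with $\mathcal H^r$-null sections. For $B\in\mathbb R^{r\times n}$, put $E^B=\{(y,Bx):(y,x)\in E\}$.

We first use the standard argument behind almost sure embeddings (Barański et al., 2020). Fix $(y,x)\notin E$. If $(y,Bx)\in E^B$, then $Bz=0$ for some $z\in E_y-x$, and $z_j\ne0$ for some $j$. The $j$th column of $B$ then equals $-\sum_{i\ne j}B_iz_i/z_j$. Given the other columns, it thus lies in a locally Lipschitz image of an $\mathcal H^r$-null set, which is Lebesgue-null in $\mathbb R^r$. By Fubini's theorem, almost every $B$ satisfies
$$\mathbf 1_E(Y,X_1)=\mathbf 1_{E^B}(Y,BX_1)\qquad|\sigma|\text{-almost everywhere.}$$

The image of $\sigma$ under $(Y,X)\mapsto(Y,BX)$ vanishes. Denoting the rows of $B$ by $b_1,\dots,b_r$, we obtain
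$$\int\mathbf 1_E(Y,X_1)\exp\Big(\mathrm i\sum_{i=1}^r\langle b_i,X_{i+1}\rangle\Big)\,\mathrm d\sigma=0,$$
since the integrand is a function of $(Y,BX)$ almost everywhere. By continuity, this holds for all $B$. Hence, $\sigma\big((Y,X_1)\in E,\ (X_2,\dots,X_{r+1})\in S\big)=0$ for every Borel set $S$. The same applies to each compact subset of $E$. Therefore, $|\sigma|((Y,X_1)\in E)=0$. ∎

*Proof of Theorem 3.4(i).* Suppose $\sigma\ne0$. Let $r+1$ be the least rank of a matrix at which $\hat\sigma$ is nonzero, so that $r\ge k$. For some $g\in\mathbb R^{d\times(r+1)}$, the image $\tau$ of $\sigma$ under $X\mapsto Xg$ is a nonzero $r$-ghost. Its total mass vanishes, so $\tau^+\ne0$. By Proposition B.1 and Lemma A.1, $\tau^+$ charges no $\mathcal H^{s_r}$-null set. However, $\tau^+$ is dominated by the image of $\sigma^+$, which is concentrated on such a set. ∎

### B.2 The Critical Case

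We call a nonzero finite measure *irreducible* if every real algebraic set has zero or full measure. By the descending chain condition, every nonzero finite measure has a minimal algebraic set of positive measure, and its restriction to this set is irreducible. By exhaustion, the measure is a countable sum of irreducible restrictions to disjoint Borel sets, which we call its *pieces*. Linear images of irreducible measures are irreducible. So are products, by Fubini's theorem.

For each $\xi$, an orbit and either of its halves have the same image under $X\mapsto X\xi$, namely $X_*\xi+A\{y:\|y\|=\|C\xi\|\}$. Moreover, $X$ belongs to the orbit if and only if $X\xi$ belongs to this set for all $\xi$. Thus, a half determines its orbit. By analyticity, distinct orbits intersect in sets of zero uniform measure.

**Lemma B.2.** *Let $\sigma$ be a $k$-ghost.*

*(a) If $\mathcal Q\subset\mathbb R^d\times\mathbb R^n$ is algebraic and $Z=\{X:(\xi,X\xi)\in\mathcal Q\text{ for all }\xi\}$, then $\mathbf 1_Z\sigma$ is a $k$-ghost.*

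*(b) For every orbit, $\mathbf 1_{\mathcal O}\sigma$ is a multiple of $\chi_{\mathcal O}$.*

*(c) If $d=k+1$, then for almost every $\xi$, the image of $|\sigma|$ under $X\mapsto X\xi$ charges no affine $k$-plane.*

*Proof.* (a) If $X\notin Z$, then $(\xi,X\xi)\notin\mathcal Q$ for almost all $\xi$. Hence, for almost every $U$, the function $\mathbf 1_Z$ agrees $|\sigma|$-almost everywhere with a function of $XU$.

(b) By (a), $\tau=\mathbf 1_{\mathcal O}\sigma$ is a ghost. After an affine map, we may assume $\mathcal O=\mathrm O(k+1)$. The restriction of $O$ to a hyperplane determines exactly the pair $\{O,OR\}$, where $R$ is the reflection in that hyperplane. Thus, right multiplication by $R$ maps $\tau$ to $-\tau$. Since reflections generate the group, $\det\cdot\,\tau$ is a multiple of the Haar measure.

(c) Let $\lambda$ be a piece of $|\sigma|$ whose support has the affine hull $X_*+T$, and put $r=\max_\xi\dim T\xi$. The maximum is attained for almost every $\xi$. By irreducibility, it suffices to show $r>k$.

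Suppose $r\le k$, and apply (a) to $\mathcal Q=\{(\xi,y):\dim(T\xi+\mathbb R(y-X_*\xi))\le r\}$. We obtain a nonzero ghost $\tau$ under which, after a change of basis, $X_1$ lies in a fixed affine $r$-plane. For almost every $B\in\mathbb R^{k\times n}$, the column $X_1$ is then a function of $BX_1$. Hence, $\hat\tau(\Xi)=0$ whenever the last $k$ columns of $\Xi$ are the rows of $B$. By continuity, $\tau=0$, a contradiction. ∎

*Proof of Theorem 3.4(ii).* By Lemma B.2(b), at most countably many orbits have positive $|\sigma|$-measure, and the restrictions to them are mutually singular ghosts. Subtracting these restrictions preserves the assumptions. It therefore suffices to show that a nonzero $\sigma$ charges some orbit. We normalize $\sigma^\pm$ to probabilities.

**Step 1: $k=1$, $d=2$.** Apply Lemma A.3 to $X\mapsto X\theta$, where $\theta=(1,c)$ and $c$ is Gaussian. The matrix $D=X-X'$ has $D_2\ne0$ and $c=-\langle D_1,D_2\rangle/\|D_2\|^2$. By Lemma A.2, the law of $(X,X')$ is absolutely continuous with respect to $\sigma^+\otimes\sigma^-$. Choose pieces $\lambda,\lambda'$ of $\sigma^+,\sigma^-$ that this coupling joins with positive probability. By irreducibility, $\operatorname{rank}(X-X')\le1$ on $\operatorname{supp}\lambda\times\operatorname{supp}\lambda'$.

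We regard the graph of a matrix as a line in the projective space of $\mathbb R^2\times\mathbb R^n$. Then every line of $\operatorname{supp}\lambda$ meets every line of $\operatorname{supp}\lambda'$.

Suppose that two independent lines drawn from $\lambda$ meet with positive probability. By irreducibility, all lines of $\operatorname{supp}\lambda$ meet pairwise, so they are coplanar or concurrent. If they were coplanar, each $X\xi$ would be confined to an affine line, contrary to Lemma B.2(c). So they pass through a common point and are not coplanar. Every line meeting all of them passes through the same point. For coupled $X\ne X'$ from these pieces, this point must be $[\theta,X\theta]$. This fixes the value of $c$, which is a null event. The same argument applies to $\lambda'$.

Hence, each of the two supports contains three pairwise skew lines. All lines then lie in the projective space of a four-dimensional subspace $W$. Being transversals to three skew lines, the lines of $\lambda'$ lie on a quadric $\{q=0\}\subset W$ of signature $(2,2)$. Let $Z$ be the set of matrices whose graphs lie on this quadric. By Lemma B.2(a), $\mathbf 1_Z\sigma$ is a nonzero ghost.

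Put $P=W\cap(\{0\}\times\mathbb R^n)$. The hyperplanes of $W$ containing $P$ are $W_\xi=W\cap(\mathbb R\xi\times\mathbb R^n)$ with $\xi\ne0$. Suppose that one of them is tangent to the quadric. It then cuts out one line of each ruling, and neither is a graph. All other lines of the quadric meet $W_\xi$ in distinct projective points. So $X\mapsto X\xi$ is injective on $Z$, which forces $\mathbf 1_Z\sigma=0$.

Thus, no $W_\xi$ is tangent, and $q$ is definite on the $q$-orthogonal complement $P^\perp$. It follows that $W=P\oplus P^\perp$, that $P^\perp$ is the graph of some $X_*$, and that $q$ is definite of the opposite sign on $P$. The set $Z$ consists of those $X$ for which $(0,(X-X_*)\xi)$ lies in $P$ and has $q$-value $-q(\xi,X_*\xi)$ for all $\xi$. This is an orbit.

**Step 2: $k\ge2$, $d=k+1$.** We use induction on $k$. We write $S[\eta]=\eta^\top S\eta$.

*Conditioning on a column.* In any basis, write $X=(x,M)$ with $M\in\mathbb R^{n\times k}$. The vector $x$ has the same law $\rho$ under $\sigma^+$ and $\sigma^-$, and it is $k$-thick by Proposition B.1. Disintegrate $\sigma=\int\delta_x\otimes\sigma_x\,\mathrm d\rho(x)$. Testing a countable dense set of frequencies shows that almost every $\sigma_x$ is a nonzero $(k-1)$-ghost.

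Let $K$ be a Borel set of $\sigma$-finite $\mathcal H^{s_k}$ measure carrying $\sigma^+$, and note that $s_k=k+s_{k-1}$. By (1), almost every section $K_x$ has $\sigma$-finite $\mathcal H^{s_{k-1}}$ measure. Also by (1), the set $\{x:\mathcal H^{s_{k-1}}(K_x)>0\}$ has $\sigma$-finite $\mathcal H^k$ measure. This set carries $\rho$ by Theorem 3.4(i). By induction, almost every $\sigma_x$ is a countable combination of measures $\chi_{\mathcal O}$ with $\mathcal O=\{M_*+AOC:O\in\mathrm O(k)\}$.

We describe such an orbit by $\omega=(x,M_*,\Sigma,\Gamma)$, where $\Sigma=AA^\top$ and $\Gamma=C^\top C$, normalized by $\det\Gamma=1$. If $\Sigma[\eta]>0$, then $M\mapsto M^\top\eta$ maps either half onto the ellipsoid
$$\mathcal E_\omega(\eta)=\{u\in\mathbb R^k:\Gamma^{-1}[u-M_*^\top\eta]=\Sigma[\eta]\}.$$
Thus, the parameters are unique. Almost every $X$ lies in exactly one orbit charged by $\sigma_x$. The parameter $\omega(X)$ of this orbit is measurable by the Lusin–Novikov theorem (Kechris, 1995, Thm. 18.10). It has the same law $\Omega$ under $\sigma^+$ and $\sigma^-$. Under either measure, $\omega$ is discrete given $x$, and $M$ is uniform on a half given $\omega$.

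*Comparing two fibres.* Apply Lemma A.3 to $X\mapsto BX$ with a standard Gaussian $B\in\mathbb R^{k\times n}$. Choose the first basis vector of $\mathbb R^d$ such that Lemma B.2(c) applies to it and $z=x-x'\ne0$ almost surely. Rotate $\mathbb R^n$ such that $z_1\ne0$ almost surely.

Let $B_-$ consist of the last $n-1$ columns of $B$. Since $Bz=0$, the first column of $B$ is a smooth function of $x$ and $V=(X',B_-)$, and it is independent of $V$. Lemma A.2 gives $\operatorname{law}(V,x)\ll\operatorname{law}(V)\otimes\rho$. As $\omega$ is one of countably many atoms given $x$, we also have
$$\operatorname{law}(V,\omega)\ll\operatorname{law}(V)\otimes\Omega.\tag{2}$$

The first row $\eta$ of $B$ lies in $z^\perp$ and satisfies $M'^\top\eta=M^\top\eta\in\mathcal E_\omega(\eta)$. It is determined by $B_-$ and $z$. Under the product measure in (2), and given $(\omega,\omega')$, the pair $(M',\eta)$ has a density on the product of a half of $\omega'$ with $z^\perp$. On this connected manifold, the analytic equation $M'^\top\eta\in\mathcal E_\omega(\eta)$ holds either everywhere or almost nowhere.

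By (2), the coupled pair $(\omega,\omega')$ therefore satisfies $\mathcal E_{\omega'}(\eta)\subset\mathcal E_\omega(\eta)$ for all $\eta\perp z$ with $\Sigma'[\eta]>0$, almost surely. Such $\eta$ are dense in $z^\perp$ because $\operatorname{rank}\Sigma'=k\ge2$. An ellipsoidal hypersurface that is contained in another one equals it. Hence,
$$\Gamma=\Gamma',\qquad M_*^\top\eta=M_*'^\top\eta,\qquad\Sigma[\eta]=\Sigma'[\eta]\qquad\text{for all }\eta\perp x-x'.\tag{3}$$
These conditions become polynomial in $(\omega,\omega')$ if we write $\eta=J(x-x')$ with $J$ skew-symmetric. By (2) and irreducibility, there are pieces $\lambda,\lambda'$ of $\Omega$ such that (3) holds on $\operatorname{supp}\lambda\times\operatorname{supp}\lambda'$ whenever $x\ne x'$. In particular, $\Gamma$ is constant on these pieces.

*Gluing the fibres.* Let $f_\omega(\eta)$ be either $\Sigma[\eta]$ or a fixed component of $M_*^\top\eta$. We regard it as a homogeneous polynomial on the hyperplane $h_\omega=\{(\eta,\langle\eta,x\rangle)\}\subset\mathbb R^{n+1}$. By (3), $f_\omega=f_{\omega'}$ on $h_\omega\cap h_{\omega'}$.

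Since $\rho$ charges no affine 2-plane, we can choose $\omega_1,\omega_2,\omega_3\in\operatorname{supp}\lambda$ whose points $x_1,x_2,x_3$ are not collinear. For the same reason, the $h_{\omega'}$ cut out infinitely many hyperplanes of $h_{\omega_i}\cap h_{\omega_j}$. Thus, $f_{\omega_i}=f_{\omega_j}$ on this intersection. In suitable coordinates, the three $h_{\omega_i}$ are coordinate hyperplanes. Comparing monomials, we see that the $f_{\omega_i}$ extend to a single homogeneous polynomial $f$ on $\mathbb R^{n+1}$.

If $x'$ lies outside the plane through $x_1,x_2,x_3$, then $f-f_{\omega'}$ vanishes on three distinct hyperplanes of $h_{\omega'}$. Its degree is at most two, so it vanishes on $h_{\omega'}$. Consequently, there are constants $P,p,N,v,\gamma$ such that, $\lambda'$-almost everywhere,
$$M_*=P+xp^\top,\qquad\Sigma=N+xv^\top+vx^\top-\gamma xx^\top .$$
We replace $M$ by $(M-P-xp^\top)\Gamma^{-1/2}$. This change of variables preserves ghosts and orbits. Now
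$$MM^\top+\gamma xx^\top-xv^\top-vx^\top=N\tag{4}$$
holds on a set of positive $|\sigma|$-measure.

*Identifying the orbit.* Repeat the disintegration with the last column in place of the first. By analyticity, there is a value of the last column for which (4) holds on an entire half of an $\mathrm O(k)$-orbit of the remaining columns. Evaluate (4) at a generic $\eta$. We find an ellipsoid of points $(t,m)\in\mathbb R\times\mathbb R^{k-1}$ on which $\|m\|^2+\gamma t^2-2t\langle v,\eta\rangle$ is constant. A quadratic polynomial vanishing on an ellipsoid is a multiple of its equation. Since $k\ge2$, this gives $\gamma>0$.

After translating and rescaling $x$, equation (4) reads $XX^\top=N'$. The vector $x$ lies in the range of $N'$, so $\operatorname{rank}N'=k+1$ by Lemma B.2(c). Writing $N'=AA^\top$, the solution set is the orbit $\{AO:O\in\mathrm O(k+1)\}$.

**Step 3: $d>k+1$.** By Theorem 3.4(i), $\sigma$ is not a $(k+1)$-ghost. Hence, there are $U\in\mathbb R^{d\times k}$ and a nonempty open set of vectors $\xi$ for which the image of $\sigma$ under $X\mapsto(XU,X\xi)$ is nonzero. By Steps 1 and 2, its positive part dominates a multiple of the uniform measure on a half of an orbit. The image of some piece of $\sigma^+$ is not singular to this uniform measure. Being irreducible, this image is concentrated on that half and is Zariski dense in it.

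There are only countably many pieces, so a single piece $\lambda$ serves for a set of vectors $\xi$ that spans $\mathbb R^d$. For these $\xi$ and for $\lambda$-almost all $X$,
$$(XU,X\xi)=X_\xi+A_\xi O_\xi(X)C_\xi,\qquad O_\xi(X)\in\mathrm{SO}(k+1).$$
We may take $C_\xi$ upper triangular such that its leading $k\times k$ block $T_\xi$ has a positive diagonal and determinant one.

The Zariski closure of the support of $XU$ is an affine copy of a Stiefel manifold, and it does not depend on $\xi$. On this closure, the maximum of $\langle\eta,XU\zeta\rangle$ equals $\langle\eta,X_\xi(\zeta,0)\rangle+\|A_\xi^\top\eta\|\,\|T_\xi\zeta\|$. Therefore, $A_\xi A_\xi^\top$, $T_\xi$, and the first $k$ columns of $X_\xi$ do not depend on $\xi$.

Write $A_\xi=AR_\xi$ with orthogonal $R_\xi$. The matrices $R_\xi O_\xi(X)$ then share their first $k$ columns. They thus equal a common $O(X)\in\mathrm{SO}(k+1)$, up to a sign in the last column that depends only on $\xi$. It follows that $X\xi=y_\xi+AO(X)c_\xi$ with constant vectors $y_\xi,c_\xi$. Since the $\xi$ span $\mathbb R^d$, we obtain $X=X_*+AO(X)C$. The matrix $C$ has rank $k+1$, for otherwise a nontrivial combination of the columns of $(XU,X\xi)$ would be constant. Hence, $\sigma$ charges an orbit. ∎

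### B.3 From Matrices to Meta-Measures

*Proof of Theorem 3.2.* The "if" part of (ii) follows from Proposition 3.1. Let $\boldsymbol\mu$ and $\boldsymbol\nu$ have the same slices. A measure with finitely supported projections on all coordinate axes is finitely supported. So $\boldsymbol\nu$ is also concentrated on point clouds.

Fix $n$. List the atoms of a cloud with exactly $n$ atoms in uniformly random order. This gives a weight vector $w$ and a matrix $X$ with distinct rows. Let $\tilde{\boldsymbol\mu}_n,\tilde{\boldsymbol\nu}_n$ be the resulting measures on the pairs $(w,X)$, and put $\sigma=\tilde{\boldsymbol\mu}_n-\tilde{\boldsymbol\nu}_n$.

For almost every $U$, the projection is injective on the atoms of almost every cloud. So the image of $\sigma$ under $(w,X)\mapsto(w,XU)$ vanishes. Disintegrate $\sigma$ with respect to the $w$-marginal of $|\sigma|$. Almost every $\sigma_w$ is then a nonzero $k$-ghost. Its positive part is concentrated on the set $\tilde K_w$ of matrices that represent a cloud in
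$$K_w:=\{\mu\in K:\mu\text{ has the weights }w\text{ up to order}\}.$$

Near a matrix with distinct rows, the map $X\mapsto\sum_iw_i\delta_{x_i}$, where the $x_i$ are the rows of $X$, is bi-Lipschitz. Hence, $\tilde K_w$ is covered by countably many Lipschitz images of subsets of $K_w$. In case (i), Theorem 3.4(i) gives $\sigma=0$ for every $n$, and so $\boldsymbol\mu=\boldsymbol\nu$.

In case (ii), the sets $K_w$ are disjoint up to permutations of $w$. All but countably many of them are therefore $\mathcal H^{s_k}$-null. By Theorem 3.4(i), the $w$-marginal of $|\sigma|$ is concentrated on the remaining values. Theorem 3.4(ii) now gives $\sigma=\sum_jc_j\,\delta_{w_j}\otimes\chi_{\mathcal O_j}$ with mutually singular terms. We label the halves such that $c_j>0$. The rows of $X_*+AOC$ are $y_i+C^\top O^\top a_i$, so every term represents a mirror pair. Finally, put $\kappa_n=\tilde{\boldsymbol\mu}_n-\sigma^+=\tilde{\boldsymbol\nu}_n-\sigma^-\ge0$, map back to clouds, and sum over $n$. ∎

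## C Moment-Determinate Measures

We first prove a statement about random polynomials.

**Proposition C.1.** *Let $\sigma\ne0$ be a finite signed measure on the real polynomials of degree at most $p$ on $\mathbb R^{k+1}$. Assume that its image under restriction to every linear hyperplane vanishes. Then $\sigma^+$ is not concentrated on an $\mathcal H^{t_k}$-null set.*

*Proof.* We put $d=k+1$ and normalize $\sigma^\pm$ to probabilities.

**Step 1: the linear bound.** For a Gaussian $c\in\mathbb R^k$, let $a_c(\xi)=\xi_1+\sum_{l\ge2}c_l\xi_l$. Lemma A.3 gives $F\sim\sigma^+$ and $G\sim\sigma^-$, each independent of $c$, such that $D=F-G=a_c^qu$. Here $q\ge1$, and $u$ does not vanish identically on $\ker a_c$.

Choose a rational basis $\zeta_1,\dots,\zeta_k$ of $\mathbb R^k$ with $u(-\langle c,\zeta_l\rangle,\zeta_l)\ne0$ for all $l$. Then $-\langle c,\zeta_l\rangle$ is a simple root of $\partial_1^{q-1}D(\cdot,\zeta_l)$. By the implicit function theorem, $c$ is the value at $D$ of one of countably many locally defined smooth maps. By Lemma A.2, $F$ is $k$-thick.

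**Step 2: subspaces on which the gradients agree.** For $g\in\mathbb R^{d\times j}$, put $J_gF=(F\circ g,(\nabla F)\circ g)$. Let $j\ge1$ be minimal such that $J_{g,\sharp}\sigma\ne0$ for some $g\in\mathbb R^{d\times j}$. Then $j\le d$, and the set of such $g$ is open. We claim that, for almost every $g\in\mathbb R^{d\times j}$,
$$F\circ g\ \text{ is }\tbinom{j-1}2\text{-thick under }\sigma^+.\tag{5}$$
This is trivial for $j\le2$. Otherwise, let $Y_t(F)$ consist of the restrictions of $F\circ g$ and $\nabla(F\circ g)$ to $\mathbb R^t\subset\mathbb R^j$. By Lemma A.1, it suffices to show that $Y_{t+1}$ is $(j-1-t)$-thick given $Y_t$ for $1\le t\le j-2$.

Let $g$ and $c\in\mathbb R^{j-1-t}$ be independent standard Gaussians. Put
$$a_c(\xi)=\xi_{t+1}+\sum_{l=t+2}^jc_l\xi_l,\qquad H=g(\ker a_c).$$
The subspace $H$ has dimension $j-1$. By the minimality of $j$, Lemma A.3 with parameter $H$ yields $F\sim\sigma^+$ and $G\sim\sigma^-$ whose values and gradients agree on $H$. We take $(F,G)$ conditionally independent of $(g,c)$ given $H$. Then each of $F$ and $G$ is independent of $(g,c)$.

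The nonzero polynomial $D=F-G$ vanishes along $H$ to some exact order $q\ge2$. That is, $D(y+sv)=s^qD_q(y,v)+O(s^{q+1})$ for a nonzero polynomial $D_q$ on $H\times\mathbb R^d$. Therefore,
$$D\circ g=a_c^qu,\qquad u(e_1)=D_q(ge_1,ge_{t+1}).$$
Given $(c,H,F,G)$, the pair $(ge_1,ge_{t+1})$ has a density on $H\times\mathbb R^d$. So $u(e_1)\ne0$ almost surely.

On $\mathbb R^{t+1}$, setting $c_{t+1}=1$, we have
$$\partial_l(D\circ g)=q\,c_l\,\xi_{t+1}^{q-1}u+\xi_{t+1}^q\,\partial_lu\qquad(l\ge t+1).$$
Choose a monomial $\xi^\alpha$ that occurs in $u|_{\mathbb R^t}$. Then $c_l$ is the quotient of the coefficients of $\xi^\alpha\xi_{t+1}^{q-1}$ in $\partial_l(D\circ g)$ and in $\partial_{t+1}(D\circ g)$. Thus, $c$ is given by one of finitely many rational functions of $Y_{t+1}(F)-Y_{t+1}(G)$.

Conditionally on almost every $g$, Lemma A.2 shows that $Y_{t+1}(F)$ is $(j-1-t)$-thick given $G$. Since $\mathbb R^t\subset\ker a_c$, we have $Y_t(F)=Y_t(G)$. So $Y_{t+1}(F)$ is also $(j-1-t)$-thick given $Y_t(F)$, which proves (5).

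**Step 3: the normal derivatives.** Fix an injective $g$ that satisfies (5) and $J_{g,\sharp}\sigma\ne0$. Complete its columns to a basis by $v_1,\dots,v_{d-j}$. Put $Y=F\circ g$, and let the $l$th column of the matrix $X$ be the coefficient vector of $(\partial_{v_l}F)\circ g$. The pair $(Y,X)$ determines $J_gF$, so the image $\tau$ of $\sigma$ under $(Y,X)$ is nonzero.

If $\operatorname{rank}\Xi<d-j$, then $\langle\Xi,X\rangle$ involves derivatives in at most $d-j-1$ directions. Together with the range of $g$, these lie in a hyperplane. Hence, $\hat\tau(\eta,\Xi)=0$, and Proposition B.1 applies if $j<d$.

The nonzero measure $\tau^+$ is dominated by the image of $\sigma^+$, so $Y$ is $\binom{j-1}2$-thick under it. By Lemma A.1, $\tau^+$ charges no null set of the Hausdorff measure of dimension
$$\binom{j-1}2+\binom{d-j}2\ \ge\ \Big\lfloor\frac{(k-1)^2}4\Big\rfloor .$$
The inequality follows from convexity and $(j-1)+(d-j)=k$. Thus, $\sigma^+$ is not concentrated on such a set. Together with Step 1, this proves the statement. ∎

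*Proof of Theorem 4.1.* Let $K$ be the given set, and let $\boldsymbol\nu$ have the same slices as $\boldsymbol\mu$. Projecting to the coordinate axes shows that $\boldsymbol\nu$-almost every measure has finite moments of all orders. For fixed $p$, put
$$F_\mu(\xi)=\sum_{l=1}^p\int\langle\xi,x\rangle^l\,\mathrm d\mu(x).$$
This polynomial encodes the moments up to order $p$. Its restriction to a subspace depends only on the projection of $\mu$ onto that subspace. By the Cauchy–Schwarz inequality, $\mu\mapsto F_\mu$ is Lipschitz on every set with bounded moments of order $2p$. So the law of $F_\mu$ under $\boldsymbol\mu$ is concentrated on an $\mathcal H^{t_k}$-null set.

Suppose that the laws of $F_\mu$ under $\boldsymbol\mu$ and $\boldsymbol\nu$ differ. Choose a subspace of minimal dimension $r+1$ on which the restricted laws differ. Then $r\ge k$, and the difference of the restricted laws contradicts Proposition C.1 because $t_r\ge t_k$.

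Since $p$ is arbitrary, the full moment sequence $m(\mu)$ has the same law under $\boldsymbol\mu$ and $\boldsymbol\nu$. Let $S\subset K$ be Borel. Moment-determinacy gives $m^{-1}(m(S))=S$, and $m(S)$ is Borel by the Lusin–Souslin theorem (Kechris, 1995, Thm. 15.1). Hence, $\boldsymbol\nu(S)=\boldsymbol\mu(S)$. As $\boldsymbol\mu(K)=1$, we conclude $\boldsymbol\nu=\boldsymbol\mu$. ∎
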